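# Short Proofs of the Scan Comparisons for Three Discrete Gibbs Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the scan comparisons of Roberts and Rosenthal for three discrete Gibbs samplers in large dimension $d$. For their pyramid and simplex examples, random scan needs order $d$ updates and cyclic deterministic scan needs order $d^3$. Both halves of the $d^3$ estimate follow from one congruence. For their staircase example, every fixed ordering needs exactly $d$ sweeps, while random scan needs asymptotically at least twice as many updates. One invariant handles all the fixed orderings. We also show that changing the ordering during the run can nearly double the convergence time, but need not increase the number of sweeps.

**Keywords.** Gibbs sampler, mixing time, random scan, deterministic scan, coupling

## 1. Introduction.

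A Gibbs sampler for a distribution $\pi$ on $d$ coordinates repeatedly redraws one coordinate, or one block, from its conditional distribution. A *random scan* chooses what to redraw uniformly and independently each time. A *deterministic scan* repeats a fixed list, and one pass through the list is a *sweep*.

Roberts and Rosenthal (2016) showed by example how much this choice can matter. Their paper has no numbered theorem. We take its main theorem to be the following comparisons, from its Sections 4–6.

**(A)** For the discrete pyramid and the discrete simplex, random scan converges in order $d$ updates, and cyclic deterministic scan in order $d^3$.

**(B)** For the discrete staircase, every fixed ordering converges in exactly $d$ sweeps, i.e. in $d^2$ updates when whole sweeps are counted. Random scan is asymptotically at least twice as slow.

Their argument for (A) observes the occupied coordinate at certain random times, where it follows a walk with geometric increments, and then appeals to the mixing time of walks on a cycle. The passage from random times to fixed times is left informal, as it is in the account of the pyramid by He et al. (2016). Gaitonde and Mossel (2024, Section 4) complete the pyramid lower bound along the same lines. Their general comparison theorem gives an upper bound of $O(d^3\log d)$ updates, as does the sharp spectral gap estimate of Kwon (2026). For the fixed orderings in (B), the only earlier argument we know is the original one. It describes a search through the ordering for the next step to appear in the staircase, and asserts that no step is lost from one sweep to the next.

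For (A), we follow instead the *time of the next update which can move the chain*. Modulo the number of states, this time takes fair $\pm1$ steps. Gambler's ruin then gives the upper bound, with no logarithm, and a second moment gives the lower bound. For (B), we show that each coordinate simply counts its own updates, up to a shift and a truncation.

Both devices have antecedents. In a rotating frame, the deterministic scans in (A) describe one card of the Rudvalis shuffle, studied by Hildebrand (1990) and Wilson (2003). Recording a card's position together with the time, modulo the deck size, appears in Wilson's work. See Angel et al. (2008) and Blumberg et al. (2023) for related single-card analyses. The shifts in (B) are versions of the ordering vectors of Young (1954), and of the height functions attached to Coxeter elements (see Kirillov and Thind, 2007). None of our proofs of (A) and (B) uses a result from these works.

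Throughout, $d\ge3$ and $X_n$ is the state after $n$ individual updates. We write

$$\Delta(n)=\max_x\|\mathcal L(X_n\mid X_0=x)-\pi\|_{TV},\qquad t(\epsilon)=\min\{n:\Delta(n)\le\epsilon\}.$$

Every update preserves $\pi$, so $\Delta$ is non-increasing. Asymptotic statements are for fixed $\epsilon\in(0,1)$ as $d\to\infty$. Besides the inequalities of Markov and Chebyshev, we use three textbook facts.

* *The coupling inequality:* $\|\mathcal L(X)-\mathcal L(X')\|_{TV}\le\mathbf P(X\ne X')$.
* *Gambler's ruin:* a fair $\pm1$ walk from $j\in\{0,\dots,M\}$ takes on average $j(M-j)$ steps to reach $\{0,M\}$.
* *Wald's identities:* if $S_k$ are the partial sums of bounded i.i.d. variables with mean $\mu$ and variance $\sigma^2$, and $N$ is a bounded stopping time, then $\mathbf ES_N=\mu\,\mathbf EN$ and $\mathbf E(S_N-\mu N)^2=\sigma^2\,\mathbf EN$.

Sections 2 and 3 prove (A). Section 4 proves (B). It also examines the further assertion of Roberts and Rosenthal that any change of ordering slows convergence significantly. This is false in that generality, and we give the exact cost of the change which they use as an illustration. Section 5 is a short discussion.

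## 2. Discrete Pyramid Example.

Let $\pi$ be uniform on $\{0,e_1,\dots,e_d\}\subset\{0,1\}^d$, where the $e_i$ are the unit vectors. Write $M=d+1$ for the number of states.

An update of coordinate $i$ acts on the pair of states $\{0,e_i\}$. If the current state belongs to this pair, it is replaced by a uniformly chosen member of the pair, and we call the update *active*. Otherwise nothing happens.

### 2.1. Random-scan version.

From every state, the next state is $0$ with probability at least $1/(2d)$. Two copies can therefore be made to merge with at least this probability at each update. On the other hand, the chain leaves $e_1$ with probability exactly $1/(2d)$. Hence

$$\Big(1-\frac1{2d}\Big)^n-\frac1{d+1}\;\le\;\Delta(n)\;\le\;\Big(1-\frac1{2d}\Big)^n .$$

**Conclusion 1:** *Under random scan, the pyramid has $t(\epsilon)\sim2d\log(1/\epsilon)$.*

### 2.2. Deterministic-scan version.

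Fix any ordering. Let $\tau_n$ be the time of the first active update after time $n$. The chain does not move before then, so $\tau_n$ is a function of $n$ and $X_n$. It has two properties.

**(i)** As $X_n$ ranges over the $M$ states, $\tau_n$ takes the value $n+1$ twice, and each of $n+2,\dots,n+M-1$ once.

**(ii)** The gaps between successive active updates are independent, and equal $1$ or $M-1$ with probability $1/2$ each.

Indeed, from $0$ the next update is active, while from $e_i$ the chain waits for the scan to reach $i$. This gives (i). An active update of $i$ produces $0$ or $e_i$ by a fair coin toss, and the ensuing wait is $1$ or $d$. This gives (ii).

Since $M-1\equiv-1\pmod M$, *each active update moves $\tau_n$ by a fair $\pm1$ step modulo $M$.*

*Upper bound.* Run two copies $X$ and $X'$, giving them the same outcome whenever an update is active for both. Let $D_n=\tau_n-\tau'_n\pmod M$. If $D_n=0$, then $\tau_n=\tau_n'$ by (i), so the copies merge within $M-1$ further updates and stay together.

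While $D_n\neq0$, the next update is active for at most one copy. Thus the successive values of $D$ form a fair $\pm1$ walk modulo $M$, which reaches $0$ in at most $M^2/4$ steps on average. By (i), each step takes at most $M-1$ updates. The mean time to merge is therefore at most

$$(M-1)\Big(\frac{M^2}4+1\Big)\le\frac{M^3}4 .$$

This holds from any pair of states at any time. By Markov's inequality, each block of $M^3$ updates merges the copies with conditional probability at least $3/4$. Taking $X'_0\sim\pi$ gives

$$\Delta(n)\le4^{-\lfloor n/M^3\rfloor}.\tag{1}$$

*Lower bound.* Start from any state. Let $g_1,g_2,\dots$ be the gaps in (ii), and let $S_k$ be the sum of the first $k$ corresponding signs $\pm1$. The number of active updates up to time $n$ is the stopping time

$$N=\min\{k\ge0:\tau_0+g_1+\dots+g_k>n\}\le n,$$

and

$$\tau_n-\tau_0=g_1+\dots+g_N\equiv S_N\pmod M .$$

The gaps have mean $M/2$, so Wald's identities and (i) give

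$$\mathbf ES_N^2=\mathbf EN=\frac2M\,\mathbf E(\tau_n-\tau_0)\le\frac{2n}M+2 .$$

For $\delta>0$, let $A$ be the set of states at time $n$ for which $\tau_n-\tau_0$ is congruent modulo $M$ to an integer in $[-\delta M,\delta M]$. By (i), $|A|\le2\delta M+2$. Also $\mathbf P(X_n\notin A)\le\mathbf ES_N^2/(\delta M)^2$. Hence

$$\Delta(n)\ge\mathbf P(X_n\in A)-\pi(A)\ge1-4\delta-\frac2M-\frac2{\delta^2M^2}\qquad\text{for }n\le\delta^3M^3.\tag{2}$$

With $\delta=(1-\epsilon)/5$, the right side exceeds $\epsilon$ for large $d$. Together, (1) and (2) prove:

**Conclusion 2:** *Under any fixed ordering, the pyramid has $t(\epsilon)=\Theta(d^3)$, with constants depending only on $\epsilon$.*

## 3. Discrete Simplex Example.

Now let $\pi$ be uniform on $\{e_1,\dots,e_d\}$, so that $M=d$. An update of the block $(i,j)$ exchanges those two coordinates with probability $1/2$. It thus acts on the pair $\{e_i,e_j\}$ exactly as the updates above acted on $\{0,e_i\}$.

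Under random scan, the chain moves to each other state with probability $1/(d(d-1))$. Equivalently, it takes a fresh draw from $\pi$ with probability $1/(d-1)$, and otherwise stays put. So

$$\Delta(n)=\Big(1-\frac1d\Big)\Big(1-\frac1{d-1}\Big)^n.$$

The deterministic scan cycles through $(1,2),(2,3),\dots,(d,1)$. Suppose update $n+1$ uses $(i,i+1)$, with indices modulo $d$. Then $\tau_n=n+1$ at $e_i$ and $e_{i+1}$, while $\tau_n=n+j$ at $e_{i+j}$ for $2\le j\le d-1$. If this update is active, it produces $e_{i+1}$ or $e_i$ by a fair coin toss, and the ensuing wait is $1$ or $d-1$. So (i) and (ii) hold, and the proofs of (1) and (2) apply unchanged.

**Conclusion 3:** *The simplex has $t(\epsilon)\sim d\log(1/\epsilon)$ under random scan, and $t(\epsilon)=\Theta(d^3)$ under the cyclic scan of adjacent pairs.*

## 4. Discrete Staircase Example.

The states are now the vectors $(x_1,\dots,x_d)$ whose increments $z_i=x_i-x_{i-1}$ all lie in $\{0,1\}$, where $x_0=0$. The target is $\pi(x)\propto\exp(d\sum_ix_i)$. We call $(0,\dots,0)$ the *bottom* and $x^*=(1,2,\dots,d)$ the *top*. Note that $x=x^*$ if and only if $x_d=d$.

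Given the other coordinates, $x_i$ has either one permitted value or two consecutive ones. The *greedy chain* always takes the largest:

$$x_i\leftarrow\min(x_{i-1}+1,\;x_{i+1}),\tag{3}$$

where $x_{d+1}$ is read as $\infty$. A Gibbs update departs from (3) with probability at most $e^{-d}$.

Consider any deterministic sequence of updates, and suppose the greedy chain from the bottom first reaches the top at time $n_*$. Rule (3) is monotone in $x$, so the greedy chain from every other state is also at the top then. Hence $\mathbf P(X_{n_*}=x^*)\ge1-n_*e^{-d}$ for every initial distribution. Starting from $\pi$ shows that $\pi(x^*)\ge1-n_*e^{-d}$ too. At any earlier time, the sampler from the bottom is at $x^*$ with probability at most $n_*e^{-d}$. Therefore

$$\Delta(n_*)\le n_*e^{-d},\qquad\Delta(n)\ge1-2n_*e^{-d}\quad\text{for }n<n_*.\tag{4}$$

It remains to find $n_*$.

### 4.1. Fixed deterministic scan orderings.

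Fix an ordering. Let $a_i$ be the number of $j\in\{i,\dots,d-1\}$ which precede $j+1$ in it, so that $a_d=0$. Give coordinate $i$ the counter

$$y_i=(\text{number of updates of }i\text{ so far})-a_i .$$

We claim that the greedy chain from the bottom always satisfies

$$x_i=\min(i,\;y_i^+),\qquad\text{where }y^+=\max(y,0).\tag{5}$$

Updates of $i$ and $i+1$ alternate. So $y_{i+1}-y_i$ runs through $1,0,1,0,\dots$ if $i$ goes first, and through $0,1,0,1,\dots$ otherwise. In particular, it always lies in $\{0,1\}$. When an update raises $y_i$ from $h-1$ to $h$, we must therefore have $y_{i-1}=h-1$ (if $i>1$) and $y_{i+1}=h$ (if $i<d$).

Now (5) holds initially, since all $y_i\le0$. Suppose it holds just before such an update.

* If $h\ge1$, then $x_{i-1}+1=\min(i,h)\le x_{i+1}$, so (3) returns $\min(i,h)$.
* If $h\le0$, then $i<d$ and $x_{i+1}=0$, so (3) returns $0$.

This proves (5). Taking $i=d$, we see that the top is first reached at the $d^{\rm th}$ update of coordinate $d$. By (4):

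**Conclusion 4:** *Suppose $2d^2e^{-d}<\min(\epsilon,1-\epsilon)$, as holds for all large $d$. For the staircase under any fixed ordering, with coordinate $d$ in position $p$,*

$$t(\epsilon)=d(d-1)+p .$$

*Thus exactly $d$ complete sweeps, comprising $d^2$ updates, are needed whatever the ordering.*

**Remark.** Formula (5) also explains why no step is lost. At the ends of sweeps, $z_i$ is the indicator of $y_i\ge1$ if $i>1$ and $i-1$ precedes $i$, and is the indicator of $y_i\ge i$ otherwise. Both indicators are non-decreasing. Since $\sum_iz_i=x_d$, exactly one increment changes from $0$ to $1$ over each of the first $d$ greedy sweeps.

### 4.2. Changing the ordering.

In terms of increments, a greedy update of $i<d$ replaces $(z_i,z_{i+1})=(0,1)$ by $(1,0)$, and otherwise does nothing. A greedy update of $d$ sets $z_d=1$. Write $z$ as a word, with exponents for repetition, and suppose $z=1^a0^b1^c$ with $b\ge1$.

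* A forward sweep $1,\dots,d$ produces $1^a0^{b-1}1^{c+1}$.
* A reverse sweep $d,\dots,1$ produces $1^{a+1}0^b1^{c-1}$ if $c\ge1$, and $1^{a+1}0^{b-1}$ if $c=0$.

So $b$ forward sweeps are needed to reach the top, or $d-a$ reverse sweeps. From the bottom, $k<d$ forward sweeps give $0^{d-k}1^k$, while $k$ reverse sweeps give $1^k0^{d-k}$. Applying (4):

**Conclusion 5:** *Suppose $4d^2e^{-d}<\min(\epsilon,1-\epsilon)$, and let $1\le k<d$. If the staircase sampler switches from forward to reverse order after $k$ sweeps, it needs exactly $d+k$ sweeps in all. If it switches from reverse to forward order, it still needs exactly $d$.*

### 4.3. Random-scan version.

Let $T$ be the time at which the random-scan sampler from the bottom first reaches the top. Like Roberts and Rosenthal, we watch $x_{d-1}+x_d$, which must climb from $0$ to $r=2d-1$ in unit steps.

When this sum is even, only an update of $d$ can raise it. When it is odd, only an update of $d-1$ can. Whatever the past, the required coordinate is chosen with probability $1/d$. So the number $B_n$ of such choices up to time $n$ is Binomial$(n,1/d)$, and $T$ is at least the time of the $r^{\rm th}$ one. Hence $\mathbf ET\ge dr$.

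For $0<\delta<1$ and $n\le(1-\delta)dr$, Markov's inequality gives

$$\mathbf P(T\le n)\le(1-\delta)^r\,\mathbf E(1-\delta)^{-B_n}\le\big((1-\delta)e^{\delta}\big)^r\le e^{-\delta^2r/2}.$$

Section 4.1 has $n_*\le d^2$, so $\pi(x^*)\ge1-d^2e^{-d}$. We obtain:

**Conclusion 6:** *Under random scan, the staircase takes on average at least $d(2d-1)$ updates to pass from bottom to top. For $0<\delta<1$ and $n\le(1-\delta)d(2d-1)$,*

$$\Delta(n)\ge1-d^2e^{-d}-e^{-\delta^2(2d-1)/2}.$$

*In particular, $t(\epsilon)\ge(2-o(1))d^2$.*

**Remark.** Watching a third coordinate removes the $o(1)$. Let

$$s=x_{d-2}+x_{d-1}+x_d=3x_{d-2}+2z_{d-1}+z_d.$$

At most two of these three coordinates can rise when $(z_{d-1},z_d)=(1,0)$, i.e. when $s\equiv2\pmod3$. Otherwise at most one can. Splitting $T$ at the first visits of $s$ to $1,\dots,3d-3$, we see that it stochastically dominates a sum of independent geometric variables, $2(d-1)$ of mean $d$ and $d-1$ of mean $d/2$. This sum has mean $\frac52d(d-1)$ and variance at most $3d^3$. Chebyshev's inequality gives $t(\epsilon)\ge(\frac52-o(1))d^2$, so $t(\epsilon)\ge d(2d-1)$ for all large $d$.

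## 5. Discussion.

Conclusions 1–3 establish (A), and Conclusions 4 and 6 establish (B). In (A), the walk has no drift, so the lower bound needs only the mean of its random number of steps. Its steps have size one, so two copies cannot jump past each other, and the upper bound needs no spectral estimate or local limit theorem. In (B), the ordering enters only through the shifts $a_i$, and the coordinate which decides convergence always has shift zero.

Roberts and Rosenthal treat two further examples, which we have left aside. Their comparison for independent components is already an immediate application of the coupon collector's problem. Their continuous simplex example concerns a single marginal, and does not compare scans.

They also ask whether the ratio of random-scan to deterministic-scan times for the staircase stays bounded. This can be read from a later theorem, which was not needed above. Run the greedy random scan at the times of a rate-$d$ Poisson process. Its increments then form the totally asymmetric exclusion process on $d$ sites, with jump rate $1$, entry rate $1$ at one end, and no exit. Gantert et al. (2023, Theorem 1.3 of the arXiv version, with $p=\alpha=1$ and $\beta=\gamma=\delta=0$) show that this process has $\epsilon$-mixing time $(4+o(1))d$ for every $\epsilon\in(0,1)$.

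The top is absorbing for this process, and the bottom is the slowest start. By the law of large numbers for the Poisson process, the greedy passage from bottom to top therefore takes $(4+o(1))d^2$ updates, in probability. Over $5d^2$ updates, the Gibbs sampler departs from the greedy chain with probability at most $5d^2e^{-d}$. So the ratio tends to $4$, which is consistent with the value of about $3.78$ in their simulations up to $d=200$.
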